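\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\h}{\mathcal{H}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ann}{Ann}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{When can mixing quantum memory be super-activated\\ for every storage time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory cell is mixing if its noise drives every state to the same stationary state. Such a cell has no useful noiseless subsystem, however many copies are taken. We ask whether sufficiently many copies can still keep a qubit for any prescribed time, when the only correction allowed is one recovery at read-out. For finite-dimensional mixing cells we prove a dichotomy: either some power of the noise is antidegradable, or every power has positive quantum capacity. In the first case the storage time at high fidelity is bounded independently of the number of cells. In the second case every storage time is achievable with arbitrarily small error. In particular, every mixing channel with zero quantum capacity has an antidegradable power. The eigenvalues of the noise do not decide which case holds, but a linear system built from its Kraus operators does. The second case occurs for a four-level Lindblad dynamics, and for no mixing cell of smaller dimension.
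\end{abstract}

\section{Introduction}

Quantum information can be protected by correcting errors while they occur, or by placing it where the noise does not act. The second approach leads to noiseless subsystems and to the hybrid quantum memory cells of \cite{kuperberg,bnpv}. A cell is described by a quantum operation $\e$, which acts once in each time step. A memory made of $t$ independent cells therefore undergoes $(\e^n)^{\otimes t}$ in $n$ steps.

Guan, Feng and Ying \cite{gfy} determined when cells without useful noiseless subsystems acquire one by being used together. At the bottom of their classification are the \emph{null} cells, which have only one stationary state. If a null cell has period $p$, then $t$ copies have $p^{t-1}$ sectors, each with a trivial noiseless subsystem. For $p=1$ nothing is super-activated, not even a classical bit. These are the \emph{mixing} cells. It is natural to ask whether they remain useless when we permit a small error and a single recovery operation at the end. More precisely, \emph{can a fixed mixing cell store a qubit for every prescribed time, if enough copies are used collectively?}

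Earlier work leaves this question open. The results of \cite{srd,frt} take $n\to\infty$ first or require zero error, and they give capacity zero for mixing cells. Singh and Datta \cite{sd} showed that the capacities of $\e^n$ then tend to zero exponentially fast, but our question is whether the quantum capacity \emph{reaches} zero. It does if some power of $\e$ is entanglement breaking. This happens for mixing cells with a full-rank stationary state \cite{hrs} and for all PPT channels \cite{park}; see also \cite{lg,bds}. It already fails to happen for amplitude damping, which loses its capacity by becoming antidegradable. Zero capacity coincides with antidegradability for multi-level amplitude damping channels \cite{cg}, whereas in general there are zero-capacity channels that are neither antidegradable nor PPT \cite{zw1}. In the other direction, extremely noisy channels with positive capacity are known \cite{lw,lpgh}, but they are not obtained by iterating one channel.

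In this paper, we answer the question for every finite-dimensional mixing cell. We show that antidegradability of some power is the only obstruction. If no power is antidegradable, then all powers have positive quantum capacity, and we call the cell \emph{persistent}. Persistence depends only on the linear span of the Kraus operators, and it can be tested by linear algebra. We also bound the storage rates of persistent cells and exhibit a family of four-level cells in which a phase, invisible in the spectrum, switches persistence on. No mixing cell with fewer than four levels is persistent.

\section{Quantum memory with a final recovery}

Let $\h$ be a Hilbert space of dimension $2\le d<\infty$. Write $\Ad_K(X)=KXK^\dagger$, and write $\Psi\le\Phi$ if $\Phi-\Psi$ is completely positive (CP). A \emph{channel}, or \emph{cell}, is a trace-preserving CP map. The product of two linear spaces of operators means the span of the products. Entropies are measured in bits.

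The \emph{Kraus space} of a CP map $\Phi=\sum_k\Ad_{K_k}$ is $S(\Phi)=\spn\{K_k\}$. It is the range of the Choi operator $J_\Phi(X)=\sum_k\tr(K_k^\dagger X)K_k$. Hence, for CP maps,
\begin{equation}\label{eq:order}
S(\Psi)\subseteq S(\Phi)\quad\Longleftrightarrow\quad c\Psi\le\Phi\ \text{ for some }c>0 .
\end{equation}
For a cell $\e$ we put $S_n=S(\e^n)$, so that $S_0=\mathbb{C}I$ and $S_mS_n=S_{m+n}$.

\begin{definition}
A cell $\e$ is \emph{mixing} if there is a state $\sigma$ such that $\e^n(\rho)\to\sigma$ for every state $\rho$.
\end{definition}

We write $\h_0=\supp\sigma$, denote the projection onto $\h_0$ by $\Pi$, and put $\Pi^\perp=I-\Pi$. Since $\e(\sigma)=\sigma$, every element of every $S_n$ leaves $\h_0$ invariant.

\begin{definition}
Let $f_n(\e)$ be the supremum of the entanglement fidelity of the qubit channel $\mathcal{D}\circ(\e^n)^{\otimes t}\circ\mathcal{C}$, over all $t$, all encoding channels $\mathcal{C}$ and all decoding channels $\mathcal{D}$. The cell is \emph{persistent} if $f_n(\e)=1$ for every $n$.
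\end{definition}

The number of cells and the code may depend on $n$, but nothing is done to the memory between encoding and read-out. For comparison, a perfect classical memory achieves entanglement fidelity $1/2$.

We use the following standard facts about the quantum capacity $Q$ and the private capacity $P$ \cite{devetak}. Let $\Phi^c$ be the channel complementary to $\Phi$. Then $Q(\Phi)$ is at least the coherent information $H(\Phi(\rho))-H(\Phi^c(\rho))$ of any input $\rho$. Likewise $P(\Phi)\ge\chi_B-\chi_E$ for any input ensemble, where $\chi_B$ and $\chi_E$ are its Holevo quantities after $\Phi$ and $\Phi^c$. We have $Q\le P$. Both capacities are multiplied by $t$ on passing to $\Phi^{\otimes t}$, and neither increases under encoding or decoding. Both vanish if $\Phi$ is \emph{antidegradable}, that is, if $\Phi=\mathcal{D}\circ\Phi^c$ for some channel $\mathcal{D}$.

Call a CP map $\Psi$ on $B(\h)$ \emph{extendible} if
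\[
\Psi=\tr_1\circ\,\Gamma+\tr_2\circ\,\Gamma
\]
for some CP map $\Gamma:B(\h)\to B(\h\otimes\h)$. By symmetrization, this is the same as asking for a CP map whose two marginals both equal $\Psi$. A channel is extendible if and only if it is antidegradable \cite{ml}. The extendible maps form a convex cone. This cone is preserved by composition with a CP map on the right and with a channel on the left.

We need a linear version of this notion. The \emph{slices} of an operator $T:\h\to\h\otimes\h$ are the operators
\[
T_\xi=(I\otimes\bra\xi)T,\qquad {}_\xi T=(\bra\xi\otimes I)T\qquad(\xi\in\h).
\]

\begin{definition}
For a subspace $S\subseteq B(\h)$, let $W(S)$ be the space of operators $T:\h\to\h\otimes\h$ all of whose slices lie in $S$. Let $S^\circ\subseteq S$ be the span of these slices. We say that $S$ is \emph{extendible} if $S^\circ=S$.
\end{definition}

Swapping the two outputs preserves $W(S)$, so either kind of slice suffices to span $S^\circ$. The two marginals of $\Ad_T$ have the two kinds of slices as their Kraus spaces. Thus $S$ is extendible exactly when it is the Kraus space of an extendible map. (A related support condition for states appears in \cite{sw}.) Since $T\in W(S)$ implies $TV\in W(SV)$, we also have
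\begin{equation}\label{eq:right}
S\text{ extendible}\quad\Longrightarrow\quad S\mathcal{V}\text{ extendible for every subspace }\mathcal{V}\subseteq B(\h).
\end{equation}

Finally, let $\cL_n$ be the complex span of the maps $X\mapsto KXL^\dagger$ with $K,L\in S_n$. Its Hermiticity-preserving elements form the real space $\cL_n^h=\spn_{\mathbb{R}}\{\Ad_K:K\in S_n\}$.

\section{Cells with a bounded storage time}

We begin with the long-time behaviour of the Kraus spaces.

\begin{lemma}\label{lem:basic}
Let $\e$ be a mixing cell.
\begin{enumerate}
\item[(1)] If $F\in B(\h)$ has range in $\h_0$, then there are $F_n\in S_n$ with $F_n\to F$.
\item[(2)] For all large $n$, every operator on $\h_0$ is the restriction of an element of $S_n$. If $\Pi\xi\ne0$, then $\bra\xi S_n$ contains every bra for all large $n$.
\item[(3)] $\e^{d^2}\cL_{m+l}=\e^{d^2+l}\cL_m$ for all $m\ge d^4$ and $l\ge0$.
\item[(4)] If some $S_n$ is extendible, then $S_n$ is extendible for all $n\ge d^4+d^2$.
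\end{enumerate}
\end{lemma}

The proof is in the Appendix. Extendibility of a Kraus space is much weaker than extendibility of the channel, as the following example shows.

\begin{example}
For $0<\eta<1$, the amplitude damping cell has Kraus operators $\ket0\bra0+\sqrt\eta\,\ket1\bra1$ and $\sqrt{1-\eta}\,\ket0\bra1$. The slices of
\[
T=\ket{00}\bra0+\sqrt\eta\,(\ket{01}+\ket{10})\bra1
\]
span its Kraus space, which is therefore extendible for every $\eta$. The $n$th power of the cell is antidegradable only when $\eta^n\le1/2$.
\end{example}

For mixing cells, waiting long enough always removes this difference.

\begin{theorem}\label{thm:anti}
If $\e$ is mixing and some $S_n$ is extendible, then some power of $\e$ is antidegradable.
\end{theorem}

\begin{proof}
Fix $m\ge d^4$ with $S_m$ extendible. We first split off a small remainder, as in Doeblin's argument for Markov chains, and then absorb the remainder exactly.

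\emph{Step 1.} By (\ref{eq:order}) there are an extendible map $\Psi$ and $c>0$ with $c\e^m\le\Psi\le\e^m$. Put $\cR=\e^m-\Psi$. Then $0\le\cR\le(1-c)\e^m$, so $\cR^k\to0$. Moreover,
\begin{equation}\label{eq:doeblin}
\e^{mk}-\cR^k=\sum_{j=0}^{k-1}\e^{m(k-1-j)}\,\Psi\,\cR^j\quad\text{is extendible.}
\end{equation}

\emph{Step 2.} Choose $K_1,\dots,K_r\in S_m$ such that the maps $\Ad_{K_i}$ span $\cL_m^h$ and sum to $\e^m$. To do so, scale down a spanning family until its sum is at most $\e^m$, and append Kraus operators of the difference. A surjective linear map remains surjective under small perturbations, with a uniformly bounded right inverse. Hence there is $\epsilon>0$ such that
\begin{equation}\label{eq:interior}
Z_i\in\cL_m^h,\ \ \|Z_i-\Ad_{K_i}\|<2\epsilon\ \text{ for all }i
\quad\Longrightarrow\quad
\e^m=\sum_ic_iZ_i\ \text{ for some }c_i>0 .
\end{equation}

Since $S_m$ is extendible, $K_i=\sum_j(I\otimes\bra j)T_{ij}$ with $T_{ij}\in W(S_m)$, where $\{\ket j\}$ is an orthonormal basis. Fix a unit vector $u\in\h_0$. Lemma~\ref{lem:basic}(1) gives $F_{j,l}\in S_l$ tending to $\ket u\bra j$ as $l\to\infty$. The operators
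\[
T_i=\sum_j(I\otimes F_{j,l})T_{ij}
\]
then tend to $K_i\otimes\ket u$. Their slices satisfy $(T_i)_\xi\in S_m$ and ${}_\xi(T_i)\in S_{m+l}$. Fix $l$ so large that each CP map $Y_i=\tr_2\circ\Ad_{T_i}\in\cL_m^h$ is within $\epsilon$ of $\Ad_{K_i}$.

\emph{Step 3.} By Lemma~\ref{lem:basic}(3) there is a real-linear map $\Theta:\cL^h_{m+l}\to\cL^h_m$ with
\[
\e^{d^2}\Delta=\e^{d^2+l}\,\Theta(\Delta).
\]
Indeed, we can solve this equation in $\cL_m$ for each element of a basis and take the Hermiticity-preserving part of the solution. For $mk\ge l+d^2$, define
\[
\Gamma_{ik}=(\cR^k\otimes\e^{mk-l})\circ\Ad_{T_i},\qquad
\Delta_{ik}=\tr_1\circ\,(\cR^k\otimes\id)\circ\Ad_{T_i}.
\]
The Kraus operators of $\Delta_{ik}$ are slices ${}_\xi(T_i)$, so $\Delta_{ik}\in\cL^h_{m+l}$. Also $\Delta_{ik}\to0$ as $k\to\infty$. The marginals of $\Gamma_{ik}$ are
\[
\tr_2\circ\,\Gamma_{ik}=\cR^kY_i,\qquad
\tr_1\circ\,\Gamma_{ik}=\e^{mk-l}\Delta_{ik}=\e^{mk}\,\Theta(\Delta_{ik}).
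\]
Their sum is extendible by definition, and $(\e^{mk}-\cR^k)Y_i$ is extendible by (\ref{eq:doeblin}). Adding these maps, we find that $\e^{mk}Z_i$ is extendible, where $Z_i=Y_i+\Theta(\Delta_{ik})$. For large $k$ the hypothesis of (\ref{eq:interior}) holds. Then $\e^{mk+m}=\sum_ic_i\,\e^{mk}Z_i$ is an extendible channel.
\end{proof}

In this situation no number of cells can prolong reliable storage.

\begin{corollary}\label{cor:fid}
Under the hypotheses of Theorem~\ref{thm:anti}, there is $m$ such that, for all $n$,
\[
f_n(\e)\le\tfrac12+2^{-\lfloor n/m\rfloor-1}.
\]
\end{corollary}

\begin{proof}
Let $\e^m$ be antidegradable. Composing its two-output extension along a binary tree gives a channel with $k=2^{\lfloor n/m\rfloor}$ outputs, each of which has marginal $\e^n$ after the remaining steps are applied. Use this channel on every cell and decode each of the $k$ copies. A code of entanglement fidelity $f$ then produces a state in which one reference qubit has singlet fraction $f$ with each of $k$ qubits. In terms of spin operators, the sum of the singlet projections is $k/4-\vec s_0\cdot(\vec s_1+\dots+\vec s_k)$. Its largest eigenvalue is $(k+1)/2$. This gives the usual cloning bound $f\le(k+1)/(2k)$.
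\end{proof}

\section{Super-activation for every storage time}

We now show that the obstruction found in Section 3 is the only one.

\begin{theorem}\label{thm:main}
For a mixing cell $\e$ of dimension $d$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\e$ is persistent;
\item[(2)] $Q(\e^n)>0$ for all $n$;
\item[(3)] $P(\e^n)>0$ for all $n$;
\item[(4)] no power of $\e$ is antidegradable;
\item[(5)] no $S_n$ is extendible;
\item[(6)] $S_{d^4+d^2}$ is not extendible.
\end{enumerate}
\end{theorem}

The main work is to construct a code from (5). It combines three known coding ideas. Single-excitation codes turn damping into erasure \cite{dgjz}. A weak signal is private if it enlarges the support of the receiver's state but not that of the environment's state \cite{zw2,hirche}. Finally, privacy yields coherent information when the purification of the input is sent through an erasure channel \cite{sy,bos}. The next three lemmas show that every mixing cell satisfying (5) supplies all the required resources itself. We write $\mu(A)$ for the least nonzero eigenvalue of a nonzero positive operator $A$.

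\begin{lemma}\label{lem:pair}
Let $\e$ be mixing, and suppose that no $S_n$ is extendible.
\begin{enumerate}
\item[(1)] If $L\in\bigcup_nS_n$ has range in $\h_0$, then $L$ vanishes on $\h_0$.
\item[(2)] There are unit vectors $u\in\h_0$ and $v\in\h_0^\perp$ such that, for all $K\in\bigcup_nS_n$,
\begin{equation}\label{eq:pair}
Kv\in\h_0\quad\Longrightarrow\quad Ku=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $w=Lu\ne0$ for some $u\in\h_0$. By Lemma~\ref{lem:basic}(2), some $K\in\bigcup_nS_n$ acts on $\h_0$ as $\ket w\bra w$. Then $KL=\ket w\bra\xi$ with $\xi=L^\dagger w$, and $\langle\xi|u\rangle\ne0$. Multiplying on the right and using Lemma~\ref{lem:basic}(2) again, we find $m$ such that $S_m$ contains $\ket w\bra x$ for every $x$. Hence $K'\otimes\ket w\in W(S_m)$ for every $K'\in S_m$. So $S_m$ is extendible, a contradiction.

(2) Suppose there is no such pair. Then for every nonzero $u\in\h_0$ and every $v\in\h$ there is $K\in\bigcup_nS_n$ with $Kv\in\h_0$ and $Ku\ne0$. (Take $K=I$ if $v\in\h_0$, and otherwise apply the assumption to $u$ and $\Pi^\perp v$, normalized.) Fix such a $u$ and a basis $v_1,\dots,v_d$ of $\h$, and put $L_0=I$. Given $L_{j-1}$, choose $K$ for the pair $(L_{j-1}u,L_{j-1}v_j)$ and put $L_j=KL_{j-1}$. Since $\h_0$ is invariant, $L_d$ maps every $v_j$ into $\h_0$. But $L_du\ne0$, which contradicts (1).
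\end{proof}

Let $\cZ_{q,\delta}(\rho)=\delta\rho\oplus(1-\delta)\tr\rho$ be the erasure channel on $\mathbb{C}^q$ with success probability $\delta$. Its complement is $\cZ_{q,1-\delta}$. The point of the next lemma is that $\delta$ does not depend on $q$, even when $\sigma$ is not pure.

\begin{lemma}\label{lem:erasure}
Let $\e,u,v$ be as in Lemma~\ref{lem:pair}. Then $A_n=\Pi^\perp\e^n(\ket v\bra v)\Pi^\perp$ is nonzero. For every $q$ and every $0<\delta\le\mu(A_n)$, a suitable encoding and decoding turn $(\e^n)^{\otimes q}$ into $\cZ_{q,\delta}$.
\end{lemma}

\begin{proof}
Let $\{K_k\}$ be Kraus operators of $\e^n$ and put $w_k=\Pi^\perp K_kv$, so that $A_n=\sum_k\ket{w_k}\bra{w_k}$. By (\ref{eq:pair}), the rule $\pi w_k=K_ku$ defines a linear map on $\supp A_n$. Extend it by zero on the orthogonal complement, which contains $\h_0$. We have $\tr(\pi A_n\pi^\dagger)=\sum_k\|K_ku\|^2=1$. Thus $A_n\ne0$ and $\delta\,\pi^\dagger\pi\le\Pi^\perp$.

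Define an isometry $C$ and an operator $M$ by
\[
C\ket i=u^{\otimes(i-1)}\otimes v\otimes u^{\otimes(q-i)},\qquad
M=\sqrt\delta\,\sum_{i=1}^q\ket i\otimes\Pi^{\otimes(i-1)}\otimes\pi\otimes\Pi^{\otimes(q-i)} .
\]
Then $M^\dagger M$ is bounded by a sum of mutually orthogonal projections, so $M^\dagger M\le I$. From $\pi K_ku=0$ and $\pi K_kv=K_ku$ we get
\[
M(K_{k_1}\otimes\dots\otimes K_{k_q})C\ket i=\sqrt\delta\,\ket i\otimes K_{k_1}u\otimes\dots\otimes K_{k_q}u .
\]
Encode with $C$, and decode with a two-outcome instrument whose first Kraus operator is $M$. On the first outcome, discard the cells; this leaves the map $\delta\id$. On the second outcome, output the erasure flag.
\end{proof}

For $X\in B(\h)$, let $\ket X=\sum_jX\ket j\otimes\ket j\in\h\otimes\mathbb{C}^d$, and put $\ket\beta=\ket I/\sqrt d$.

\begin{lemma}\label{lem:support}
Let $\Phi$ be a channel on $B(\h)$ whose Kraus space $S$ is not extendible. Then $G=(\Phi^\dagger\otimes\id)(\ket\beta\bra\beta)$ has a nonzero kernel. Let $\rho_0$ be the maximally mixed state on this kernel. There is a state $\rho_1$ such that, with $\omega_i=(\Phi^c\otimes\id)(\rho_i)$,
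\[
\tr G\rho_0=0,\qquad \tr G\rho_1\ge\mu(G),\qquad \supp\omega_1\subseteq\supp\omega_0 .
\]
\end{lemma}

\begin{proof}
Let $\{K_k\}$ be Kraus operators of $\Phi$, and write $\Ann(S)=\{X:\tr KX=0\text{ for all }K\in S\}$. Since $\bra XG\ket X=d^{-1}\sum_k|\tr K_kX|^2$, the kernel of $G$ is $\Ann(S)$. It is nonzero because $B(\h)$ is extendible. As $S^\circ\ne S$, there is a unit vector $\ket{X_1}$ with $X_1\in\Ann(S^\circ)$ that is orthogonal to $\Ann(S)$. Put $\rho_1=\ket{X_1}\bra{X_1}$. The first two assertions follow.

The Stinespring isometry of $\Phi$ maps $\ket X$ to $\sum_{k,j}K_kX\ket j\otimes\ket k\otimes\ket j$. A linear functional $\gamma$ on the last two factors has the form $\gamma(\ket k\otimes\ket j)=\langle j|\gamma_k\rangle$ with $\gamma_k\in\h$. It vanishes on the support of $(\Phi^c\otimes\id)(\ket X\bra X)$ if and only if $\sum_kK_kX\gamma_k=0$. With $T=\sum_kK_k\otimes\ket{\gamma_k}$, this condition reads
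\begin{equation}\label{eq:kernel}
\tr({}_\xi T\,X)=0\quad\text{for all }\xi .
\end{equation}
Suppose that $\gamma$ vanishes on $\supp\omega_0$. Then (\ref{eq:kernel}) holds for all $X\in\Ann(S)$, so every ${}_\xi T$ lies in $S$. The slices $T_\xi=\sum_k\langle\xi|\gamma_k\rangle K_k$ lie in $S$ as well. Thus $T\in W(S)$ and ${}_\xi T\in S^\circ$. It follows that (\ref{eq:kernel}) holds for $X_1$, so $\gamma$ vanishes on $\supp\omega_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:basic}(4) gives $(5)\Leftrightarrow(6)$. The implications $(2)\Rightarrow(1)$ and $(2)\Rightarrow(3)\Rightarrow(4)$ are standard. Theorem~\ref{thm:anti} gives $(4)\Rightarrow(5)$, and Corollary~\ref{cor:fid} gives $(1)\Rightarrow(5)$. It remains to prove $(5)\Rightarrow(2)$.

Fix $n$ and apply Lemmas~\ref{lem:erasure} and~\ref{lem:support} with $\Phi=\e^n$. Choose $\delta\le1/10$ such that $1/\delta$ is a positive integer and
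\begin{equation}\label{eq:delta}
\delta\le\delta_n:=\min\{\mu(A_n),\mu(G),\mu(\omega_0)\}.
\end{equation}
The channel $\mathcal{N}=\Phi\otimes\cZ_{d,\delta}$ can be simulated with $d+1$ cells. At its output, test whether the second system has arrived and the pair is in the state $\beta$. This test never fires on $\rho_0$, and it fires with probability at least $\delta^2$ on $\rho_1$. By Lemma~\ref{lem:support} we have $\delta\omega_1\le\omega_0$. Hence the environment states $\nu_i=\mathcal{N}^c(\rho_i)=(\id\otimes\cZ_{d,1-\delta})(\omega_i)$ satisfy $\delta\nu_1\le\nu_0$.

Put $b=\delta^{-8}$ and $\epsilon=\delta^5$. Send one of the equiprobable states
\[
\tau_0=\rho_0^{\otimes b},\qquad \tau_1=\big((1-\epsilon)\rho_0+\epsilon\rho_1\big)^{\otimes b}
\]
through $\mathcal{N}^{\otimes b}$. The receiver guesses $1$ if some test fires, and errs with probability at most $(1-\delta^7)^b\le e^{-1/\delta}$. Let $h$ be the binary entropy. Fano's inequality, together with $h(x)\le x\log(e/x)$ and $\delta\le1/10$, gives
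\[
\chi_B\ge1-h(e^{-1/\delta})\ge1-\delta^2 .
\]
For the environment, put $\nu=(1-\epsilon)\nu_0+\epsilon\nu_1$. With the inverse taken on the support,
\[
\tr\nu^2\nu_0^{-1}=1+\epsilon^2(\tr\nu_1^2\nu_0^{-1}-1)\le1+\epsilon^2/\delta .
\]
The Holevo quantity is at most the average relative entropy to any fixed state, which we take to be $\nu_0^{\otimes b}$. Since $D(\nu\|\nu_0)\le\log\tr\nu^2\nu_0^{-1}$, we get
\[
\chi_E\le\frac b2\,D(\nu\|\nu_0)\le\frac{b\epsilon^2}{2\delta\ln2}\le\delta .
\]

Now purify $\tau_0$ and $\tau_1$ with a system of dimension $q=d^{2b}$, and send that system through $\cZ_{q,\delta}$. By Lemma~\ref{lem:erasure} this takes $q$ further cells. A pure input gives the receiver and the environment equal entropies. The coherent information of the uniform mixture of the two purifications is therefore $\chi_B'-\chi_E'$, where the primes refer to $\mathcal{N}^{\otimes b}\otimes\cZ_{q,\delta}$. Data processing gives $\chi_B'\ge\chi_B$. With probability $\delta$ the environment does not obtain the purifying system, and otherwise it learns at most one bit. Hence $\chi_E'\le\delta\chi_E+1-\delta$, and
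\[
\chi_B'-\chi_E'\ge\delta-2\delta^2\ge\delta/2 .
\]
Also $\chi_B-\chi_E\ge1/2$. Dividing by the numbers of cells used, we obtain
\begin{equation}\label{eq:rates}
P(\e^n)\ge\frac1{2(d+1)b},\qquad Q(\e^n)\ge\frac{\delta}{2\big((d+1)b+d^{2b}\big)}>0 .
\end{equation}
This proves (2).
\end{proof}

Theorem~\ref{thm:main} has three immediate consequences. First, a mixing channel with zero quantum capacity has an antidegradable power, whatever the reason for which its capacity vanishes. Second, a tensor product of two mixing cells is persistent only if one factor is persistent, because products of antidegradable channels are antidegradable. Thus any super-activation of the Smith--Yard type \cite{sy} between two zero-capacity mixing cells ends after finitely many steps. Third, persistence of a mixing cell can be decided with polynomially many exact arithmetic operations and zero tests. One computes bases of $S_2,\dots,S_{d^4+d^2}$ in turn, and then finds $W(S_{d^4+d^2})$ from a linear system in $d^3$ unknowns.

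The next two corollaries are proved in the Appendix.

\begin{corollary}\label{cor:rates}
For a persistent mixing cell there are $c,C>0$ such that, for all large $n$,
\[
e^{-Cn}\le P(\e^n)\le e^{-cn},\qquad \exp(-e^{Cn})\le Q(\e^n)\le e^{-cn}.
\]
\end{corollary}

\begin{corollary}\label{cor:dim}
A persistent mixing cell satisfies $\operatorname{rank}\sigma\le d/2$ and $d\ge4$.
\end{corollary}

We finish by showing that persistent mixing cells exist in dimension four.

\begin{example}\label{ex:four}
On $\h=\spn\{\ket0,\ket1,\ket2,\ket3\}$, let
\[
A=\ket0\bra1+\ket2\bra3,\qquad B=\ket0\bra2+e^{i\theta}\ket1\bra3,\qquad N=\operatorname{diag}(0,1,1,2).
\]
For $0<\eta<1$, put $\bar\eta=1-\eta$ and let $\e_{\theta,\eta}$ be the cell with Kraus operators
\[
\eta^{N/2},\qquad\sqrt{\bar\eta}\,\eta^{N/2}A,\qquad\sqrt{\bar\eta}\,\eta^{N/2}B,\qquad\bar\eta\,BA .
\]
With $\mathcal{J}=\Ad_A+\Ad_B$, we have $\e_{\theta,\eta}=\Ad_{\eta^{N/2}}\circ\exp(\bar\eta\mathcal{J})$ and $\mathcal{J}\circ\Ad_{\eta^{N/2}}=\eta\Ad_{\eta^{N/2}}\circ\,\mathcal{J}$. It follows that $\e_{\theta,\eta}\e_{\theta,\eta'}=\e_{\theta,\eta\eta'}$. This is the Lindblad semigroup with jump operators $A$ and $B$, taken at time $-\ln\eta$. It is mixing, with $\sigma=\ket0\bra0$. Since $A$ and $B$ lower $N$, its eigenvalues are those of $\Ad_{\eta^{N/2}}$ and do not depend on $\theta$.

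\emph{The cell $\e_{\theta,\eta}$ is persistent if and only if $e^{i\theta}\ne1$.} For $e^{i\theta}=1$ it is a product of two amplitude damping channels, so its $n$th power is antidegradable once $\eta^n\le1/2$. In general $S_n=\eta^{nN/2}\Lambda$, where $\Lambda=\spn\{I,A,B,BA\}$. Applying the same invertible operator to both outputs shows that $S_n$ is extendible if and only if $\Lambda$ is. The entries of any $K\in\Lambda$ satisfy
\[
K_{00}=K_{11}=K_{22},\qquad K_{23}=K_{01},\qquad K_{13}=e^{i\theta}K_{02}.
\]
Let $T\in W(\Lambda)$. Using these relations on its two kinds of slices, in the two possible orders, gives
\begin{align*}
\bra{12}T\ket3&=\bra{10}T\ket1=\bra{00}T\ket0,\\
\bra{12}T\ket3&=e^{i\theta}\bra{02}T\ket2=e^{i\theta}\bra{00}T\ket0 .
\end{align*}
Since $\Lambda\ket0=\mathbb{C}\ket0$, the vector $T\ket0$ is a multiple of $\ket{00}$. For $e^{i\theta}\ne1$ we conclude that $T\ket0=0$. Hence $I\notin\Lambda^\circ$, and Theorem~\ref{thm:main} applies.

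For $\theta=\pi$, positive capacity can also be checked directly on two cells, by a logarithmic singularity of the kind used in \cite{siddhu}. Put $\psi=(\ket{21}+\ket{30})/\sqrt2$ and $\phi_\pm=(\ket{01}\pm\ket{10})/\sqrt2$. For suitable orthonormal environment vectors $e_0,\dots,e_3$, the Stinespring isometry of $\e_{\pi,\eta}^{\otimes2}$ acts as
\begin{align*}
\psi&\mapsto\eta\,\psi\otimes e_0+\sqrt{\eta\bar\eta}\,\big(\ket{20}\otimes e_1+\phi_-\otimes e_2\big)+\bar\eta\,\ket{00}\otimes e_3,\\
\phi_+&\mapsto\sqrt\eta\,\phi_+\otimes e_0+\sqrt{\bar\eta}\,\ket{00}\otimes e_1 .
\end{align*}
Mix $\phi_+$ into $\psi$ with a small weight $\epsilon$. The output acquires a fifth eigenvalue $\epsilon\eta$, while the environment keeps rank four. The coherent information is thus $\eta\epsilon\log(1/\epsilon)+O(\epsilon)$. For each fixed $\eta$, however small, this is positive when $\epsilon$ is small enough.

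At $\theta=\pi$, the operators $A$ and $B$ are two fermionic annihilation operators. Our cells are combined by the ordinary tensor product and obey no parity rule, so the setting differs from that of the fermionic attenuators in \cite{gg}.
\end{example}

\section{Conclusion}

Mixing cells admit no super-activation of noiseless subsystems, but with one final recovery they fall into two classes. In one class the best qubit fidelity exceeds $1/2$ by at most an exponentially small amount at large times, however many cells are used. In the other it is arbitrarily close to $1$ at every time. Extendibility of a single Kraus space decides the class. Like the existence of noiseless subsystems, persistence requires special structure in the noise; in particular, the stationary state must be singular.

Two questions remain open. Corollary~\ref{cor:rates} shows that the private capacity of a persistent mixing cell is $e^{-\Theta(n)}$, but we do not know whether its quantum capacity decays exponentially or doubly exponentially. We also do not know whether the equivalence of (2) and (4) in Theorem~\ref{thm:main} holds without the mixing assumption. The linear criterion does not. For $1/2<p<1$ and Pauli matrices $X,Y$, the null cell $p\Ad_X+(1-p)\Ad_Y$ has period two. Its powers are unitarily equivalent to incomplete dephasing, so they have positive capacity although their Kraus spaces are extendible.

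\section*{Appendix: Proofs of Lemma~\ref{lem:basic} and Corollaries~\ref{cor:rates} and~\ref{cor:dim}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) The operators $J_{\e^n}$ converge to the Choi operator of $\tr(\cdot)\sigma$, which is $X\mapsto\sigma X$. Choose $X$ with $\sigma X=F$ and put $F_n=J_{\e^n}(X)$.

(2) Apply (1) to operators $F$ whose restrictions form a basis of $B(\h_0)$. For the second claim, apply it to operators $F$ for which the bras $\bra\xi F$ form a basis. In both cases a small perturbation of a basis is again a basis.

(3) Put $a=d^2$. By the Cayley--Hamilton theorem there is a polynomial $\mathcal{G}$ in $\e$ with $\mathcal{G}\e^{a+1}=\e^a$. Hence $\e^a\cL_j$ and $\e^{a+1}\cL_j$ have the same dimension. Since $\e\in\cL_1$ and $\cL_i\cL_j=\cL_{i+j}$, we also have
\[
\e^{a+1}\cL_j\subseteq\e^a\cL_{j+1}.
\]
All these dimensions are at most $d^4$, so the inclusion is an equality for some $j\le d^4$. Multiplying on the right by $\cL_1$ gives equality for every larger $j$. Iteration proves (3). The same argument with left and right exchanged gives
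\begin{equation}\label{eq:stab}
\cL_{m+l}\,\e^a=\cL_m\,\e^{a+l}\qquad(m\ge d^4,\ l\ge0).
\end{equation}

(4) Identify the map $X\mapsto KXL^\dagger$ with $K\otimes\overline L$. For a set $\mathcal{Y}$ of maps, let $\ell(\mathcal{Y})$ be the span of their contractions with linear functionals on the second factor. In particular, $\ell(\{\e^a\})=S_a$. The elements of $S_n$ have no common kernel, because $\e^n$ preserves the trace. Hence the functionals $V\mapsto\varphi(LV)$, with $L\in S_n$ and $\varphi$ arbitrary, span the dual of $B(\h)$. It follows that
\[
\ell(\cL_nY)=S_n\,\ell(\{Y\})\quad\text{for every linear map }Y\text{ on }B(\h).
\]
Suppose that $S_n$ is extendible. By (\ref{eq:right}) we may assume that $n=m+l$ with $m=d^4$ and $l\ge0$. Multiplying (\ref{eq:stab}) on the right by $\mathcal{G}^l$ gives $\cL_n\e^a\mathcal{G}^l=\cL_m\e^a$. Applying $\ell$, we obtain $S_n\mathcal{V}=S_{m+a}$ with $\mathcal{V}=\ell(\{\e^a\mathcal{G}^l\})$. By (\ref{eq:right}), $S_{m+a}$ and all later Kraus spaces are extendible.
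\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The bound $Q(\e^n)\le P(\e^n)\le e^{-cn}$ for large $n$ is the mixing case of \cite[Theorem 1.2]{sd}. Both capacities are nonincreasing in $n$. By (\ref{eq:delta}) and (\ref{eq:rates}), it therefore suffices to find $L$ and $C'$ such that, for large $n$,
\begin{equation}\label{eq:window}
\max_{0\le j<L}\delta_{n+j}\ge e^{-C'n}.
\end{equation}

Let $\mathfrak{R}$ be the ring of sequences $\sum_jp_j(n)z_j^n$, indexed by $n\ge d^2$, with polynomials $p_j$ and $z_j\ne0$. It contains the matrix entries of $\e^n$ and their conjugates. Write $G_n,\rho_{0,n},\omega_{0,n}$ for the objects of Lemma~\ref{lem:support} with $\Phi=\e^n$. Let $(r_1,r_2,r_3)$ be the lexicographically largest triple that occurs infinitely often as the ranks of $(A_n,G_n,\omega_{0,n})$. Let $s_r(\cdot)$ be the $r$th elementary symmetric function of the eigenvalues, which is a polynomial in the traces of powers. Define
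\begin{align*}
U_n&=\frac1{d^2-r_2}\sum_{j=0}^{r_2}(-1)^js_{r_2-j}(G_n)\,G_n^j,\qquad V_n=\big((\e^n)^c\otimes\id\big)(U_n),\\
g(n)&=s_{r_1}(A_n)\,s_{r_2}(G_n)\,s_{r_3}(V_n).
\end{align*}
The entries of $A_n$, $G_n$ and $U_n$ belong to $\mathfrak{R}$. In $\tr V_n^j$, every Kraus index is summed between one factor $K_k$ and one factor $K_k^\dagger$. This trace is thus a polynomial in the entries of $\e^n$ and $U_n$, and so $g\in\mathfrak{R}$.

When $G_n$ has rank $r_2$, we have $U_n=s_{r_2}(G_n)\rho_{0,n}$. By the choice of the triple, for large $n$ we have $g(n)\ne0$ exactly when the three ranks are $r_1,r_2,r_3$. In that case
\[
0<g(n)=s_{r_1}(A_n)\,s_{r_2}(G_n)^{1+r_3}\,s_{r_3}(\omega_{0,n})\le\delta_n,
\]
because all three operators have norm at most one. In particular, $g$ is a nonzero element of $\mathfrak{R}$. It satisfies a linear recurrence of some order $L$ with an invertible companion matrix. Running the recurrence backwards gives $\max_{0\le j<L}|g(n+j)|\ge e^{-C'n}$ for large $n$. This proves (\ref{eq:window}).
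\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
By Theorem~\ref{thm:main}, no $S_n$ is extendible. For large $n$, the map $\pi$ in the proof of Lemma~\ref{lem:erasure} sends a subspace of $\h_0^\perp$ onto $S_nu=\h_0$. Hence $\operatorname{rank}\sigma\le d/2$.

A persistent mixing cell with $d=2$ would give one with $d=3$, by adding a level that decays into $\h_0$ in one step. So suppose that $d=3$. Then $\h_0=\mathbb{C}\ket0$. Let $E_k$ be Kraus operators of $\e$, with $E_k\ket0=c_k\ket0$, and put $E=\sum_k\overline{c_k}E_k\in S_1$. Trace preservation gives $E\ket0=\ket0$ and $\bra0E=\bra0$. Write $\widehat K$ for the compression of $K$ to $\h_0^\perp$; this operation is multiplicative on $\bigcup_nS_n$. Since $\e(\ket x\bra0)=E\ket x\bra0$, mixing implies $\widehat E^n\to0$.

\emph{Case 1: the elements of $\widehat S_1$ have no common eigenvector.} By Burnside's theorem, $\bigcup_n\widehat S_n$ spans the $2\times2$ matrices. On these matrices the multilinear polynomial
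\[
[X_1,X_2][X_3,X_4]+[X_3,X_4][X_1,X_2]
\]
takes scalar values and is not identically zero. Evaluating it on suitable elements of $\bigcup_nS_n$ and rescaling, we find $Z\in S_k$ with $\widehat Z=I$ and $Z\ket0=0$. Thus $\widehat S_n\subseteq\widehat S_{n+k}$ for all $n$, with equality for some $n$. For this $n$, choose $K\in S_n$ with $\widehat K=\widehat E^{n+k}$. Then $E^{n+k}-ZK\in S_{n+k}$ has range in $\h_0$ and fixes $\ket0$. This contradicts Lemma~\ref{lem:pair}(1).

\emph{Case 2: they have a common eigenvector.} All the $S_n$ are then upper triangular in an orthonormal basis $\ket0,\ket1,\ket2$. For $K\in S_{n-1}$, the commutator $[E,K]\in S_n$ is strictly upper triangular, with first row $\bra0K(I-E)$. By Lemma~\ref{lem:basic}(2) and the invertibility of $I-\widehat E$, for large $n$ the space $S_n$ contains operators
\[
X=\ket0\bra1+x\ket1\bra2,\qquad Y=\ket0\bra2+y\ket1\bra2 .
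\]
So $S_{2n}$ contains $X'=E^nX=\ket0\bra1+x'\ket1\bra2$. It also contains $\ket0\bra2$, which equals $XY/y$ if $y\ne0$ and $E^nY$ otherwise. Given $K\in S_{2n}$, put
\[
K^{(0)}=K,\qquad K^{(1)}=K_{11}X'+K_{12}\ket0\bra2,\qquad K^{(2)}=K_{22}\ket0\bra2 .
\]
These operators lie in $S_{2n}$ and satisfy $\bra iK^{(j)}=\bra jK^{(i)}$ for all $i,j$. Hence $T=\sum_jK^{(j)}\otimes\ket j$ is unchanged by swapping its outputs, so $T\in W(S_{2n})$. As $K$ is a slice of $T$, the space $S_{2n}$ is extendible, a contradiction.
\end{proof}

\end{document}
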